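# The exact price of dependence in density estimation under mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compute the asymptotic minimax $L^2$-risk, with its exact constant, for the marginal density of a stationary process whose strong mixing coefficients are summable. Around every such process, it is Pinsker's risk for $n/\kappa$ independent observations, where $\kappa=\sum_{k\in\mathbb Z}\mathbb P(X_k=X_0)$. No other feature of the dependence matters. Under a logarithmic strengthening of summability, one estimator attains the bound without knowing the smoothness or the dependence. The same number governs model selection among Fourier spaces: the minimal penalty is $\kappa/n$ times the dimension, and twice this penalty gives an oracle inequality with leading constant tending to 1.

**Key words:** Density estimation, Pinsker's constant, strong mixing, sharp adaptation, slope heuristic.

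## 1 Introduction

The study of exact constants in nonparametric estimation began with Pinsker [Pin80]. Efromovich & Pinsker [EP82] found the constant for the density of independent observations. Efromovich [Efr85] showed that it can be reached without knowing the smoothness.

For mixing data, most of the theory concerns rates, see Viennet [Vie97] and Comte & Merlevède [CM02]. Lerasle [Ler09], [Ler11] brought optimal constants into this setting. He proved that block resampling penalties, and the slope heuristic of Birgé & Massart [BM07] and Arlot & Massart [AM09], select a projection estimator that is asymptotically as good as the best one in a given list.

Such results do not say how well one can do with an arbitrary estimator, or which feature of the dependence determines the answer. The slope itself is not identified. Section 4.3 of [Ler11] asks for a deterministic shape of the ideal penalty, for a way to choose the blocks, and for a procedure using more than half of the sample. We show that one number, the mean multiplicity of an observation, determines both the best possible risk and the slope.

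### 1.1 Least-squares estimators

We observe $X_1,\dots,X_n$, with $n$ even, from a strictly stationary process $X=(X_i)_{i\in\mathbb Z}$ with values in $\mathbb T=\mathbb R/\mathbb Z$. The marginal law $P$ has a density $s\in L^2(\mathbb T)$, and $\|\cdot\|$ is the $L^2$-norm. Let

$$e_j(x)=e^{2\pi \mathrm ijx},\qquad \theta_j=\mathbb E\,\bar e_j(X_0),\qquad \hat\theta_j=\frac1n\sum_{i=1}^n\bar e_j(X_i).$$

The projection of $s$ on the Fourier space of dimension $2m+1$ and its least-squares estimator are

$$s_m=\sum_{|j|\le m}\theta_je_j,\qquad \hat s_m=\sum_{|j|\le m}\hat\theta_je_j .$$

### 1.2 Pinsker's risk

Let $|s|_r^2=\sum_j|2\pi j|^{2r}|\theta_j|^2$ and

$$\Psi_n(Q,\kappa)=\big((2r+1)Q\big)^{\frac1{2r+1}}\left(\frac{r}{\pi(r+1)}\cdot\frac{\kappa}{n}\right)^{\frac{2r}{2r+1}}.$$

For independent data, the minimax risk over $\{|s|_r^2\le Q\}$ is equivalent to $\Psi_n(Q,1)$, see [EP82].

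### 1.3 The mean multiplicity

We call *mean multiplicity* of $X$ the expected number of times that the value $X_0$ occurs:

$$\kappa(X)=\sum_{k\in\mathbb Z}\mathbb P(X_k=X_0)\ \ge 1 .$$

It equals 1 whenever the pairs $(X_0,X_k)$, $k\ne0$, have densities, however correlated they are. For a Metropolis–Hastings chain with a proposal density and acceptance probability $A(x)$ at $x$, it equals $\mathbb E[2/A(X_0)]-1$.

Section 2 defines the procedures and lists the assumptions. Section 3 contains the results, and Section 4 relates them to earlier work. The proofs are in Section 5, and Section 6 collects standard facts on mixing coefficients.

## 2 New estimation procedures

### 2.1 Two penalties

Let

$$D_j=\frac1n\Big(\sum_{i\le n/2}\bar e_j(X_i)-\sum_{i>n/2}\bar e_j(X_i)\Big),\qquad \hat\kappa=\frac1n\,\mathrm{Card}\{(i,i')\in\{1,\dots,n\}^2: X_i=X_{i'}\}.$$

Given a penalty, we select

$$\hat m\in\arg\min_{1\le m\le n}\big\{-\|\hat s_m\|^2+\mathrm{pen}(m)\big\}.\tag{1}$$

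We consider

$$\mathrm{pen}(m)=2\hat\kappa\,\frac{2m+1}{n}\qquad\text{and}\qquad \mathrm{pen}(m)=2\sum_{|j|\le m}|D_j|^2.\tag{2}$$

The second is a resampling penalty with two adjacent blocks, that is, a 2-fold penalty in the sense of Arlot & Lerasle [AL16].

### 2.2 An adaptive shrinkage estimator

For a finite set $B$ of positive integers, put $\langle x,y\rangle_B=|B|^{-1}\sum_{j\in B}x_j\bar y_j$ and $\|x\|_B^2=\langle x,x\rangle_B$. Let

$$b_n=n^{1/\ln\ln n},\qquad \delta_n=(\ln n)^{-1/4},\qquad t_0=0,\quad t_{i+1}=t_i+\lceil b_n\vee (t_i/\ln n)\rceil .$$

The *bands* are the sets of integers $B_i=(t_{i-1},t_i]$ with $t_{i-1}<n$. There are $O(\ln^2n)$ of them. For weights $\lambda_B\in[0,1]$, let

$$\hat s_\lambda=1+\sum_B\lambda_B\sum_{|j|\in B}\hat\theta_je_j .$$

The energy of the signal in a band is estimated by $\hat E(B)=\|\hat\theta\|_B^2-\|D\|_B^2$.

A vote removes the bands that contain almost no signal. Let $V=\lceil\ln n\rceil$ and $n'=2\lfloor n/(4V)\rfloor$. For $v=1,\dots,V$, let $\hat E_v(B)$ be the statistic $\hat E(B)$ computed from the $n'$ observations with indices in $(2(v-1)n',(2v-1)n']$. The band $B$ is *kept* if $\hat E_v(B)\ge\delta_n/n$ for more than $V/2$ values of $v$. With $0/0=0$, put

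$$\hat\lambda_B=\frac{\hat E(B)_+}{\|\hat\theta\|_B^2}\,\mathbf 1\{B\text{ is kept}\}.$$

The final estimator $\tilde s$ is the projection of $\hat s_{\hat\lambda}$ on the ball $\{\|t\|\le\ln n\}$. It depends only on the data.

### 2.3 Some measures of dependence

For two random elements $U,W$, let

$$\alpha(U,W)=\sup_{A,B}|\mathbb P(U\in A,W\in B)-\mathbb P(U\in A)\mathbb P(W\in B)|.$$

Let $\beta(U,W)$ be the total variation distance, defined as a supremum over events, between the law of $(U,W)$ and the product of its marginals.

The letter $\gamma$ stands for $\alpha$ or $\beta$, and $\gamma_k(X)=\gamma((X_i)_{i\le0},(X_i)_{i\ge k})$. These sequences are nonincreasing, and $\alpha_k\le\beta_k$.

### 2.4 Main assumptions

Fix $\gamma\in\{\alpha,\beta\}$, a sequence $a=(a_k)_{k\ge1}$ of positive numbers, $r>1/2$ and $Q>0$. Let $\mathcal P$ be the set of laws of stationary processes $Y$ that satisfy $\gamma_k(Y)\le a_k$ for all $k$ and have a marginal density $s_Y$ with $|s_Y|_r^2\le Q$. We use the following assumption with $u=0$ or $u=3$.

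**[S(u)]** $\quad\sum_k a_k(1+\ln k)^u<\infty$.

Neighborhoods refer to weak convergence of the finite-dimensional distributions. For a set $\mathcal U$ of processes, let

$$\mathcal R_n(\hat s,\mathcal U)=\sup_{Y\in\mathcal U\cap\mathcal P}\mathbb E_Y\|\hat s-s_Y\|^2,\qquad \mathcal R_n(\mathcal U)=\inf_{\hat s}\mathcal R_n(\hat s,\mathcal U),$$

where the infimum is over all estimators. Finally, let $\kappa^*$ be the supremum of $\kappa(X)$ over the stationary processes with uniform marginal and $\gamma_k(X)\le a_k$ for all $k$.

## 3 Main results

### 3.1 Exact minimax risk

The first theorem gives the efficiency bound at each process.

**Theorem 3.1** *Assume* **[S(0)]**. *Let $X\in\mathcal P$ satisfy $Q_X:=Q-|s_X|_r^2>0$. Then $\kappa(X)<\infty$ and*

$$\inf_{\mathcal U}\liminf_{n\to\infty}\frac{\mathcal R_n(\mathcal U)}{\Psi_n(Q_X,\kappa(X))}=\inf_{\mathcal U}\limsup_{n\to\infty}\frac{\mathcal R_n(\mathcal U)}{\Psi_n(Q_X,\kappa(X))}=1,\tag{3}$$

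*where $\mathcal U$ ranges over the neighborhoods of $X$.*

The second gives the minimax risk over a whole mixing class.

**Theorem 3.2** *Under* **[S(0)]**, *$\kappa^*$ is finite and*

$$\mathcal R_n(\mathcal P)=(1+o(1))\,\Psi_n(Q,\kappa^*).\tag{4}$$

*For $0<\rho<1$, the conditions $\beta_k\le\rho^k$ and $\alpha_k\le\rho^k/4$ both give $\kappa^*=(1+\rho)/(1-\rho)$.*

*If $a$ is nonincreasing and* **[S(0)]** *fails, then $n^{2r/(2r+1)}\mathcal R_n(\mathcal P)\to\infty$.*

**Comments:**

- For this problem, $n$ mixing observations are worth exactly $n/\kappa$ independent ones. The joint laws of the process may be singular, and no Markov property is assumed.
- Since $\kappa\ge1$, negative dependence never lowers the local minimax risk. A process without ties has the same constant as an independent sequence.
- One cannot improve the bound by deleting repeated values. A chain that stays in place with probability $\rho$ and otherwise restarts has about $(1-\rho)n$ distinct values. Its effective size is only $(1-\rho)n/(1+\rho)$, because in nearby processes the number of repetitions depends on the location.

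### 3.2 Adaptation

**Theorem 3.3** *Assume* **[S(3)]** *and let $L>0$. There are constants $C,n_0$, depending only on $a$ and $L$, such that, for $n\ge n_0$ and every stationary process with $\alpha_k\le a_k$ and $\|s\|\le L$,*

$$\mathbb E\|\tilde s-s\|^2\le\mathbb E\min_\lambda\|\hat s_\lambda-s\|^2+C\inf_{m\ge1}\Big\{\|s-s_m\|^2+\delta_n\frac mn\Big\}+C\frac{b_n}n.\tag{5}$$

*Consequently, (3) and (4) remain true when $\mathcal R_n(\cdot)$ is replaced by $\mathcal R_n(\tilde s,\cdot)$.*

**Comment:** The same estimator is efficient for every $r>1/2$, every $Q$ and every sequence $a$ satisfying **[S(3)]**. This includes all rates $\alpha_k=O(k^{-1-\epsilon})$, $\epsilon>0$. The result is uniform, so it also covers processes whose values are nearly tied at a scale depending on $n$.

### 3.3 Slope heuristic

**Theorem 3.4** *Let $X$ be stationary with $\sum_k\alpha_k\ln k<\infty$. Assume that $s\in L^2$ is not a trigonometric polynomial. Let $\kappa=\kappa(X)$, and let $\hat m$ be given by (1).*

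1. *If $\mathrm{pen}(m)=K(2m+1)/n$ with $0\le K<\kappa$, then $\hat m/n\to1$ and $\|\hat s_{\hat m}-s\|^2\to2\kappa$ in probability.*
2. *If $\mathrm{pen}(m)=K(2m+1)/n$ with $K>\kappa$, then $\hat m/n\to0$ in probability and*
$$\|\hat s_{\hat m}-s\|^2\le\Big(\frac{K-\kappa}{\kappa}\vee\frac{\kappa}{K-\kappa}+o_{\mathbb P}(1)\Big)\min_{1\le m\le n}\|\hat s_m-s\|^2 .$$
3. *For either penalty in (2),*
$$\|\hat s_{\hat m}-s\|^2=(1+o_{\mathbb P}(1))\min_{1\le m\le n}\|\hat s_m-s\|^2 .$$

**Comment:** The dimension is thus a valid shape for the slope algorithm, and the jump occurs at $K_{\min}=\kappa$. This constant can also be estimated by counting ties. Both the estimator and the oracle use all the observations.

## 4 Comparison with previous results

### 4.1 Minimax risk

Under conditions on the joint densities of the pairs, kernel estimators have the same first-order variance as in the independent case (Castellana & Leadbetter [CL86]). Under related conditions, cross-validation remains optimal (Hart & Vieu [HV90]). These conditions force $\kappa=1$.

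Without them, [Vie97] bounds the variance up to a factor involving $\sum\beta_k$. For Metropolis–Hastings chains, Sköld & Roberts [SR03] computed the variance inflation of kernel estimators caused by rejections. The factor $\kappa$ extends their calculation, which concerns one family of estimators.

To our knowledge, the matching lower bound over all estimators is new, and so is the exact constant over a mixing class. A parametric analogue is the efficiency of empirical means for Markov chains (Greenwood & Wefelmeyer [GW95]).

### 4.2 Model selection

For $\beta$-mixing data, the applications in [Ler09] require $\beta_k=O(k^{-1-\epsilon})$ with $\epsilon>1$, and [Ler11] requires $\epsilon>2$. Both use half of the sample and need an assumption that bounds the variance term from below.

Theorem 3.4 allows strong mixing with any $\epsilon>0$, needs no such assumption and identifies the slope. It settles the three questions recalled in the introduction for Fourier spaces. On the other hand, [Ler09] and [Ler11] treat more general collections, give explicit rates for the leading constant and cover $\tau$-mixing. We do not address these points.

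### 4.3 Methods

Several of our tools are classical. Blockwise shrinkage comes from [Efr85], see also Rigollet [Rig06]. The vote is the median trick of Nemirovsky & Yudin [NY83]. Local Pinsker bounds go back to Golubev [Gol91], and we derive ours with the van Trees inequality, following [GL95] and [BL95]. We also use Wiener's formula for the atoms of a measure and a martingale approximation in the manner of Gordin [Gor69].

There are two new ingredients. Lemma 5.2 replaces the coupling method, which is not available in the required form under strong mixing. Lemma 5.3 builds a least favorable family near an arbitrary process without leaving its mixing class.

## 5 Proofs

### 5.1 Notations

Let $f_j=\bar e_j-\theta_j$, so that $|f_j|\le2$. Put $Z_j=\sqrt n(\hat\theta_j-\theta_j)$ and $Z'_j=\sqrt nD_j$. Both have the form $n^{-1/2}\sum_i\varepsilon_if_j(X_i)$, where the signs $\varepsilon_i$ change at most once. Let

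$$\sigma_j^2=\sum_{k\in\mathbb Z}\big(\mathbb E\cos2\pi j(X_k-X_0)-|\theta_j|^2\big),\qquad\sigma_B^2=\frac1{|B|}\sum_{j\in B}\sigma_j^2.\tag{6}$$

Suppose that $\alpha_k\le a_k$ and that **[S(0)]** holds. By (F1) of the Appendix, the term of index $k\neq0$ in (6) is at most $64a_{|k|}$ in absolute value. Hence $0\le\sigma_j^2\le C$, and $\mathbb E|Z_j|^2-\sigma_j^2\to0$ uniformly in $j$ and in the process.

For $b\ge1$, let

$$\eta(b)=\sum_{k\ge1}a_k\min(1,kb^{-1/32}).$$

This function decreases to 0, and $\eta(b)\ge a_1b^{-1/32}$. Under **[S(1)]**, $\sum_i\eta(c^i)<\infty$ for every $c>1$. Under **[S(3)]**, splitting the sum at $k=b^{1/64}$ gives $\eta(b)\le C(\ln b)^{-3}$ for $b\ge2$.

Define $d=d_n(Q,\kappa)\asymp n^{1/(2r+1)}$ by

$$Q(2\pi d)^{-2r}=\frac{2\kappa d}n\int_0^1x^r(1-x^r)\,dx.\tag{7}$$

A direct computation gives

$$\Psi_n(Q,\kappa)=\frac{2\kappa d}n\int_0^1(1-x^r)\,dx=Q(2\pi d)^{-2r}+\frac{2\kappa d}n\int_0^1(1-x^r)^2dx.\tag{8}$$

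### 5.2 Technical Lemmas

The first lemma shows that the average noise level over many frequencies is given by the ties.

**Lemma 5.1** *Let $X$ be stationary with a marginal density. For $k\geq1$, we have $\mathbb P(X_k=X_0)\le\beta_k\wedge4\alpha_k$. If $\alpha_k(X)\le a_k$ and* **[S(0)]** *holds, then:*

1. *$m^{-1}\sum_{j=1}^m\sigma_j^2\to\kappa(X)$ as $m\to\infty$.*
2. *If $Y^{(n)}\to X$ weakly, $\alpha_k(Y^{(n)})\le a_k$ and $m_n\to\infty$, then*
$$\limsup_n\ \sup_{m\ge m_n}\frac1m\sum_{j=1}^m\sigma_j^2(Y^{(n)})\le\kappa(X).$$

**Proof:** The diagonal is null for $P\otimes P$, which gives the bound $\beta_k$. Next, split $\mathbb T$ into $2^l$ equal arcs, and let $\Phi$ take independent random signs on them. By (F1), $\mathrm{Cov}(\Phi(X_0),\Phi(X_k))\le4\alpha_k$ for each $\Phi$. Averaging over $\Phi$ gives

$$\mathbb P(X_0,X_k\text{ lie in the same arc})-\sum_cP(c)^2\le4\alpha_k .$$

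Letting $l\to\infty$ gives the bound $4\alpha_k$.

Now observe that

$$\Big|\frac1m\sum_{j=1}^m\cos2\pi jx\Big|\le h_m(x):=1\wedge\frac1{m|\sin\pi x|}.$$

The functions $h_m$ are continuous and decrease to $\mathbf 1_{\{0\}}$. Since $\theta_j\to0$, point 1 follows from (6) by dominated convergence.

For point 2, fix $K$ and $m_0$. For $m\ge m_0$, the average is at most

$$\sum_{|k|\le K}\mathbb E\,h_{m_0}(Y^{(n)}_k-Y^{(n)}_0)+128\sum_{k>K}a_k .$$

Let $n$, then $m_0$, then $K$ tend to infinity. ∎

The second lemma shows that the noise in a band has an almost deterministic norm and is almost orthogonal to any fixed direction.

**Lemma 5.2** *Assume $\alpha_k\le a_k$,* **[S(0)]** *and $\|s\|\le L$. Let $B$ be a finite set of positive integers and $b=|B|\wedge n$. There is $C=C(a,L)$ such that, for every deterministic vector $x$,*

$$\mathbb E|\langle Z,x\rangle_B|^2\le C\eta(b)\|x\|_B^2,\qquad \mathbb E(\|Z\|_B-\sigma_B)^2\le C\eta(b).\tag{9}$$

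*The same bounds hold for $Z'$. In particular,*

$$\mathbb E\big|\|Z\|_B^2-\|Z'\|_B^2\big|\le C\sqrt{\eta(b)}.\tag{10}$$

**Proof:** Let $q=\lceil b^{1/32}\rceil$ and $f=(f_j)_{j\in B}$. The argument applies to both choices of signs.

Take $\|x\|_B=1$ and let $g=|B|^{-1}\sum_{j\in B}\bar x_j\bar e_j$. Then $|g|\le1$ and $\|g\|=|B|^{-1/2}$, so $\mathbb E|g(X_0)|^2\le\int|g|s\le Lb^{-1/2}$. Use this bound for the covariances at lags smaller than $q$, and (F1) for the others. We get

$$\mathbb E|\langle Z,x\rangle_B|^2\le Cqb^{-1/2}+C\sum_{k\ge q}a_k\le C\eta(b).$$

For the second bound, split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_p$ on which the signs are constant. Choose them of length $q$, except for at most two shorter ones, so that $p\le3n/q$. Let $\mathcal F_t=\sigma(X_i,\ i\le\max I_t)$, $\mathcal F_0=\sigma(X_i,\ i\le0)$, and

$$\xi_t=\sum_{i\in I_t}\varepsilon_if(X_i),\qquad A_t=\mathbb E(\xi_t|\mathcal F_{t-1}),\qquad M_t=\sum_{u\le t}(\xi_u-A_u).$$

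*Step 1: the predictable part.* Applying (F1) to each coordinate gives

$$\mathbb E\|A_t\|_B^2\le C\sum_{i,i'=1}^q a_{i\vee i'}\le Cq\eta(b).$$

For $u>t$, we have $\mathbb E\langle A_t,A_u\rangle_B=\mathbb E\langle A_t,\xi_u\rangle_B$. The coordinates of $A_t$ are $\mathcal F_{t-1}$-measurable and bounded by $2|I_t|$. Hence

$$\sum_{u>t}|\mathbb E\langle A_t,A_u\rangle_B|\le C|I_t|\sum_{k>|I_t|}a_k\le Cq\eta(b).$$

It follows that

$$\mathbb E\Big\|\sum_tA_t\Big\|_B^2+\sum_t\mathbb E\|A_t\|_B^2\le Cn\eta(b).\tag{11}$$

*Step 2: the off-diagonal part.* Write

$$\|M_p\|_B^2=\sum_t\|\xi_t-A_t\|_B^2+2\,\mathrm{Re}\,T,\qquad T=\sum_t\langle M_{t-1},\xi_t-A_t\rangle_B .$$

The terms of $T$ are martingale differences, so $\mathbb E|T|^2\le\sum_t\mathbb E|\langle M_{t-1},\xi_t\rangle_B|^2$.

Let $\ell=\lceil n^{1/4}\rceil$ and $M'=M_{t-1-\ell}$, with $M'=0$ if $t\le\ell+1$. Then $\|M_{t-1}-M'\|_B\le4\ell q$. Azuma's inequality, applied to each coordinate, gives $\mathbb E\|M'\|_B^4\le C(nq)^2$.

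Suppose that $t>\ell+1$ and $i\in I_t$. Put $G_{jl}=\mathbb E(\bar f_jf_l(X_i)|\mathcal F_{t-1-\ell})$. By (F1) and the bound $\alpha_\ell\le\ell^{-1}\sum_k a_k$,

$$\mathbb E|G_{jl}|^2\le|\theta_{l-j}-\bar\theta_j\theta_l|^2+C/\ell .$$

By Parseval's identity, the first term has sum at most $4L^2$ over $l$. The Cauchy–Schwarz inequality now yields

$$\mathbb E|\langle M',f(X_i)\rangle_B|^2=\frac1{|B|^2}\sum_{j,l}\mathbb E\big(M'_j\overline{M'_l}G_{jl}\big)\le Cnq\Big(\frac1{|B|}+\frac1\ell\Big)^{1/2}\le Cnqb^{-1/8}.$$

Therefore, for every $t$,

$$\mathbb E|\langle M_{t-1},\xi_t\rangle_B|^2\le Cnq^3b^{-1/8}+C\ell^2q^4\le Cnq^3b^{-1/8}.$$

Summing over $t$, we obtain

$$\mathbb E|T|\le Cnqb^{-1/16}\le Cn\eta(b).\tag{12}$$

*Step 3: the diagonal part.* By (F1),

$$\big|\mathbb E\|\xi_t\|_B^2-|I_t|\sigma_B^2\big|\le C\sum_ka_k(k\wedge q)\le Cq\eta(b).$$

Since $\|\xi_t\|_B^2\le4q^2$, (F1) also gives $\mathrm{Var}(\sum_t\|\xi_t\|_B^2)\le Cpq^4\le Cnq^3$. Thus

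$$\mathbb E\Big|\sum_t\|\xi_t\|_B^2-n\sigma_B^2\Big|\le Cn\eta(b).\tag{13}$$

*Step 4: conclusion.* Consider the five numbers

$$\sqrt n\|Z\|_B,\quad\|M_p\|_B,\quad\Big(\sum_t\|\xi_t-A_t\|_B^2\Big)^{1/2},\quad\Big(\sum_t\|\xi_t\|_B^2\Big)^{1/2},\quad\sqrt n\,\sigma_B .$$

Use the triangle inequality and $(\sqrt y-\sqrt z)^2\le|y-z|$. By (11), (12), (11) and (13) respectively, the four consecutive differences have mean square at most $Cn\eta(b)$. This proves (9), and (10) follows by the Cauchy–Schwarz inequality. ∎

The last lemma builds the least favorable processes. It does not require $a$ to be summable.

**Lemma 5.3** *Let $X$ be stationary, with $\gamma_k(X)\le a_k$ and a continuous density $s$. Let $\mathcal U$ be a neighborhood of $X$ and let $0<\kappa_0<\kappa(X)$. There are a finite partition of $\mathbb T$ into arcs $c$ and constants $\kappa_c>0$ such that $v=\sum_c\kappa_cs\mathbf 1_c$ satisfies $\int v>\kappa_0$ and the following holds.*

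*Fix a compact set $\mathcal K\subset\{s>0\}$. Let $\mathcal G$ be the space of real continuous functions supported in $\mathcal K$ whose integral over each arc is zero. For every $g\in\mathcal G$ with $\|g\|_\infty$ small enough, there is a stationary process $Y^g$ such that:*

1. *$Y^g$ has marginal density $s+g$.*
2. *$Y^g\in\mathcal U$ and $\gamma_k(Y^g)\le a_k$ for all $k$.*
3. *$(Y^g_1,\dots,Y_n^g)$ is a function of an observation whose likelihood ratio with respect to $g=0$ is a product of at most $n+C$ factors. These are affine in $g$ and lie in $[1/2,3/2]$. The Fisher information in a direction $\psi\in\mathcal G$ is at most*
$$(1+C\|g\|_\infty)(n+C)\int\frac{\psi^2}{v}.$$

*The constant $C$ does not depend on $n$, $g$ or $\psi$.*

**Proof:** Fix a small $\omega>0$ and a partition into arcs of length at most $\omega$. Arcs with $P(c)=0$ play no role, and we put $\kappa_c=1$ for them.

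*Step 1: redrawing.* Given a sequence, group its indices according to their value. To *redraw* the sequence is to give each group an independent new value with law $P(\cdot|c)$, where $c$ contains the old value. Let $\tilde X$ be the redrawn version of $X$. It is stationary, it has marginal $P$, and each $\tilde X_i$ is within $\omega$ of $X_i$. We claim that

$$\gamma_k(\tilde X)\le\gamma_k(X).\tag{14}$$

Let $U$ and $W$ be finite portions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$, and let $W'$ be an independent copy of $W$. Split each arc $c$ into $2^l$ equal pieces. Let $\Phi_l$ be a random function, independent of everything else, that is constant on the pieces and takes independent values with laws $P(\cdot|c)$.

With probability tending to 1 as $l\to\infty$, distinct coordinates of $(U,W)$ lie in distinct pieces. So the law of $(\Phi_l(U),\Phi_l(W))$ converges in total variation to that of the redrawn pair. The vectors $U$ and $W'$ almost surely share no value. So the law of $(\Phi_l(U),\Phi_l(W'))$ converges to the product of the redrawn marginals.

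Conditionally on $\Phi_l$, these two laws differ by at most $\alpha_k(X)$ on product sets and by at most $\beta_k(X)$ on all sets. Averaging and letting $l\to\infty$ proves (14).

*Step 2: definition of $Y^g$.* Cut each edge $(i,i+1)$ of $\mathbb Z$ independently with probability $\omega$. On each resulting segment, place an independent copy of the corresponding portion of $X$. Call a segment *short* if it has at most $H$ points. Let $N_0$ be the size of the group of the index 0 within its segment, and put

$$\kappa_c=\mathbb E\big(N_0\mathbf 1\{\text{the segment of }0\text{ is short}\}\ \big|\ \text{the value at }0\text{ lies in }c\big).$$

As $H\to\infty$, the integral $\int v$ increases to $\sum_k(1-\omega)^{|k|}\mathbb P(X_k=X_0)$. Thus $\int v>\kappa_0$ if $\omega$ is small and $H$ is then chosen large.

Now redraw each segment independently, with one change. In a short segment, a group of size $N$ lying in $c$ draws its new value from the density

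$$\frac{\mathbf 1_c}{P(c)}\Big(s+\frac{N}{\kappa_c}\,g\Big).\tag{15}$$

This is a probability density when $\|g\|_\infty$ is small, because $N\le H$ and $s$ is bounded below on $\mathcal K$. The resulting process $Y^g$ is stationary. By the definition of $\kappa_c$, its marginal density is $s+g$.

*Step 3: mixing.* Condition on the cuts, and consider the past $(Y^g_i)_{i\le0}$ and the future $(Y^g_i)_{i\ge k}$.

Suppose first that $k>2H$. If a cut separates $0$ from $k$, the past and the future are conditionally independent. Otherwise they share one segment, which is not short and is therefore distributed as a portion of $\tilde X$. By (14) and (F2), their conditional coefficient is at most $a_k$.

The conditional law of the past depends only on the cuts to the left of $H$. That of the future depends only on the cuts to the right of $k-H$. These two families of cuts are independent, so the product of the conditional laws averages to the product of the laws. Hence $\gamma_k(Y^g)\le a_k$.

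Suppose now that $k\le2H$. Replace $g$ by 0 in the segments containing $0$ or $k$. This changes the law by at most $C\|g\|_\infty$ in total variation. After this change, the conditional laws of the past and the future depend only on the cuts to the left of 0 and to the right of $k$, respectively. Their conditional coefficient is at most $a_k$, and it vanishes with probability at least $\omega$. The same averaging and (F2) give

$$\gamma_k(Y^g)\le(1-\omega)a_k+C\|g\|_\infty .$$

This is at most $a_k$ for all $k\le2H$ when $\|g\|_\infty$ is small.

The laws of $(Y_1^g,\dots,Y^g_k)$ and $(\tilde X_1,\dots,\tilde X_k)$ are within $k\omega+Ck\|g\|_\infty$ in total variation. So $Y^g\in\mathcal U$ if $\omega$, and then $\|g\|_\infty$, are small enough.

*Step 4: information.* Observe all the segments that meet $\{1,\dots,n\}$, with their groups, arcs and new values. The law of the segments, groups and arcs does not depend on $g$. Given them, the new values are independent, which gives the stated form of the likelihood.

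By (15), a group of size $N$ lying in $c$, in a short segment, contributes at most

$$(1+C\|g\|_\infty)\frac{N^2}{\kappa_c^2P(c)}\int_c\frac{\psi^2}s$$

to the information. Summing $N^2$ over these groups is the same as summing the group size over their indices, which all lie in $\{1-H,\dots,n+H\}$. By stationarity, this sum has expectation at most $(n+2H)P(c)\kappa_c$. Summing over $c$ proves point 3. ∎

### 5.3 Proof of Theorem 3.1

The finiteness of $\kappa(X)$ follows from Lemma 5.1.

**Upper bound.** Let $X\in\mathcal P$, let $Q'>0$ satisfy $Q'\ge Q_X$, and let $\kappa'\ge\kappa(X)$. With $d=d_n(Q',\kappa')$, choose the weights $\lambda_{B_i}=(1-(t_{i-1}/d)^r)_+$. We show that, along any sequence or subsequence $Y^{(n)}\in\mathcal P$ converging weakly to $X$,

$$\mathbb E_{Y^{(n)}}\|\hat s_\lambda-s_{Y^{(n)}}\|^2\le(1+o(1))\Psi_n(Q',\kappa').\tag{16}$$

Write $\lambda_j$ for the weight of the frequency $j\geq1$. We have $(1-\lambda_j)^2\le(j/d)^{2r}\mathbf 1\{j>t_1\}$. The Fourier coefficients of $s_{Y^{(n)}}$ converge to those of $s_X$, and $t_1\to\infty$. By Fatou's lemma, the squared bias is at most

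$$(2\pi d)^{-2r}\Big(Q-\sum_{|j|\le t_1}|2\pi j|^{2r}|\theta_j|^2\Big)\le(Q_X+o(1))(2\pi d)^{-2r}.$$

The sequence $(\lambda_j^2)$ is nonincreasing and is constant up to $t_1$. Abel summation and point 2 of Lemma 5.1 bound the variance:

$$\frac2n\sum_{j\ge1}\lambda_j^2\,\mathbb E|Z_j|^2\le\frac{2\kappa'+o(1)}n\sum_{j\ge1}\lambda_j^2=(1+o(1))\frac{2\kappa'd}{n}\int_0^1(1-x^r)^2dx .$$

The last equality holds because the bands meeting $[1,d+1]$ have length $o(d)$. Now (8) gives (16).

The weak topology is metrizable. Taking $Q'=Q_X$ and $\kappa'=\kappa(X)$ therefore proves the upper bound in (3).

**Lower bound.** This part does not use **[S(0)]**. The density $s=s_X$ is continuous, since $r>1/2$. Fix $\mathcal U$, $0<\kappa_0<\kappa(X)$ and a small $\epsilon>0$, and apply Lemma 5.3.

Choose a real function $w\in C^\infty$ with $w^2\le v$ and $\int w^2=\kappa_0$. We take its support $\mathcal K$ inside $\{s>0\}$ and away from the endpoints of the arcs. This is possible because $v$ is continuous inside each arc and $\int v>\kappa_0$.

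*The directions.* Let $d=d_n((1-\epsilon)Q_X,\kappa_0)$. Let $(\varphi_\iota)$ list the functions $\sqrt2\cos2\pi jx$ and $\sqrt2\sin2\pi jx$ with $\epsilon d\le j<d$, and write $j_\iota$ for the frequency of $\varphi_\iota$. Let $F_\iota$ be the primitive of $\varphi_\iota$ with mean zero. Put

$$\psi_\iota=(wF_\iota)'=w\varphi_\iota+w'F_\iota\in\mathcal G,\qquad g_\mu=\sum_\iota\mu_\iota\psi_\iota .$$

The Fourier coefficients of $w$ decrease rapidly. So, uniformly in $\iota$,

$$\|\psi_\iota\|^2\to\kappa_0,\qquad|\psi_\iota|_r^2/(2\pi j_\iota)^{2r}\to\kappa_0.\tag{17}$$

The functions $F_\iota$ are orthogonal with norms $O(1/d)$. Also $|w|\le\sqrt v$ and $|w'|\le C\sqrt v$, and multiplication by a smooth function is bounded on Sobolev spaces. With $|\mu|$ the Euclidean norm, it follows that

$$\int\frac{g_\mu^2}v\le(1+C/d)|\mu|^2,\qquad\|g_\mu\|\le C|\mu|,\qquad|g_\mu|_r\le Cd^r|\mu|.\tag{18}$$

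*The prior.* Let the $\zeta_\iota$ be independent, with a common symmetric, smooth, compactly supported density. We choose it with variance at most 1 and Fisher information at most $1+\epsilon$, by truncating a Gaussian density smoothly. Set

$$\mu_\iota=\varsigma_\iota\zeta_\iota,\qquad\varsigma_\iota^2=\frac{(d/j_\iota)^r-1}n\le\frac Cn .$$

On the support of this prior, $\|g_\mu\|^2\le Cd/n$ and $\|g_\mu\|_\infty\le Cd/\sqrt n\to0$. So $Y^{g_\mu}$ is defined for large $n$.

By (7) and (17), $\mathbb E|g_\mu|_r^2\le(1-\epsilon+o(1))Q_X$. By (18), the linear map $\zeta\mapsto g_\mu$ has squared operator norm at most $Cd^{2r}/n\le C/d$ for $|\cdot|_r$. There are at most $2d$ coordinates. Hence $|g_\mu|_r^2$ and the centered cross term in $|s+g_\mu|_r^2$ both have variance $O(1/d)$. It follows that $Y^{g_\mu}\in\mathcal U\cap\mathcal P$ with prior probability tending to 1.

Given an estimator $\hat s$, let $\hat g$ be the projection of $\hat s-s$ on a ball of squared radius $Cd/n$ containing all the $g_\mu$. This does not increase the loss, and it bounds the loss by $4Cd/n$. With $\mathbb E$ now including the prior, we get

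$$\mathcal R_n(\hat s,\mathcal U)\ge\mathbb E\|\hat g-g_\mu\|^2-o(d/n),\tag{19}$$

uniformly in $\hat s$.

*The van Trees argument.* Consider the joint density of $\mu$ and of the observation of Lemma 5.3. Let $S_\iota$ be the derivative of its logarithm with respect to $\mu_\iota$. Integration by parts gives $\mathbb E[(\hat g-g_\mu)S_\iota]=\psi_\iota$.

The covariance matrix of $(S_\iota)$ is the prior information plus the averaged Fisher information. By Lemma 5.3 and (18), for large $n$ it is bounded by the diagonal matrix with entries $J_\iota=(1+\epsilon)(n+\varsigma_\iota^{-2})$. Therefore

$$\sum_\iota\frac{\|\psi_\iota\|^2}{J_\iota}=\mathbb E\int(\hat g-g_\mu)\sum_\iota\frac{S_\iota\psi_\iota}{J_\iota}\le\big(\mathbb E\|\hat g-g_\mu\|^2\big)^{1/2}\Big(\sum_\iota\frac{\|\psi_\iota\|^2}{J_\iota}\Big)^{1/2}.$$

Since $(n+\varsigma_\iota^{-2})^{-1}=(1-(j_\iota/d)^r)/n$, we deduce from (17) that

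$$\mathbb E\|\hat g-g_\mu\|^2\ge\frac{1-o(1)}{1+\epsilon}\cdot\frac{2\kappa_0d}n\int_\epsilon^1(1-x^r)\,dx .$$

Combine this with (8) and (19), and let $\epsilon\to0$. We obtain

$$\liminf_n\frac{\mathcal R_n(\mathcal U)}{\Psi_n(Q_X,\kappa_0)}\ge1\qquad\text{for every }0<\kappa_0<\kappa(X).\tag{20}$$

Letting $\kappa_0\uparrow\kappa(X)$ completes the proof. ∎

### 5.4 Proof of Theorem 3.2

Under **[S(0)]**, $\kappa^*<\infty$ by Lemma 5.1. Inequality (20), applied to processes with uniform marginal, gives the lower bound in (4).

Let $X\in\mathcal P$. Applying its distribution function to each coordinate makes the marginal uniform, keeps all the ties and does not increase the mixing coefficients. Hence $\kappa(X)\le\kappa^*$.

The class $\mathcal P$ is weakly compact. Indeed, $\mathbb T^{\mathbb Z}$ is compact, and the constraints defining $\mathcal P$ are closed, by Fatou's lemma and (F2). Every sequence in $\mathcal P$ thus has a subsequence to which (16) applies with $(Q',\kappa')=(Q,\kappa^*)$. This proves the upper bound.

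In the two geometric cases, Lemma 5.1 gives $\kappa^*\le1+2\sum_{k\ge1}\rho^k$. Consider the chain that stays in place with probability $\rho$ and otherwise takes a new uniform value. With probability $1-\rho^k$ it restarts between the times $0$ and $k$. So $\beta_k\le\rho^k$ and, since $\alpha\le1/4$ always holds, $\alpha_k\le\rho^k/4$. Its mean multiplicity is $(1+\rho)/(1-\rho)$, so the bound is attained.

Finally, suppose that $a$ is nonincreasing and not summable. By (20), it suffices to prove that $\kappa^*=\infty$. We may assume that $a_k\le1$. Fix $J$ and put

$$u_\ell=\frac{a_\ell-a_{2\ell}}8\quad\text{for }\ell=2,4,\dots,2^{J-1},\qquad u_{2^J}=\frac{a_{2^J}}8 .$$

For these lengths $\ell$, declare each interval of $\ell$ integers active with probability $u_\ell/\ell$, independently, and give it an independent uniform value. If $i$ belongs to exactly one active interval, let $X_i$ be the value of that interval. Otherwise, let $X_i$ be a new uniform variable.

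The probability that an active interval contains both $0$ and $k\geq1$ is at most $\sum_{\ell>k}u_\ell\le a_k/8$. Removing such intervals makes the past and the future independent. By (F2), $\alpha_k\le\beta_k\le3a_k/8$.

Given that an interval containing $0$ and $k$ is active, no other active interval contains either point with probability at least $3/4$. Hence

$$\kappa(X)\ge\frac34\sum_\ell\ell u_\ell\ge\frac3{64}\sum_{h=1}^J2^ha_{2^h}\ge\frac3{64}\sum_{k=2}^{2^J}a_k ,$$

which tends to infinity with $J$. ∎

### 5.5 Proof of Theorem 3.3

Put $\eta_n=\eta(b_n)$. Under **[S(3)]**, $\sqrt{\eta_n}\,\ln n=o(\delta_n)$. All the estimates below are uniform in the band and in the process.

*Step 1: shrinkage in one band.* Let $\zeta=\hat\theta-\theta$ and $\mathcal L_B(\lambda)=\|\lambda\hat\theta-\theta\|_B^2$. Let $u$ be a deterministic unit vector such that $\theta=\|\theta\|_Bu$ on $B$.

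The weight $\lambda^\circ=\hat E(B)_+/\|\hat\theta\|_B^2$ minimizes $\lambda^2\|\hat\theta\|_B^2-2\lambda\hat E(B)$ over $[0,1]$. For $\lambda\in[0,1]$, put $h=|\lambda^\circ-\lambda|\,\|\hat\theta\|_B$. Then

$$\mathcal L_B(\lambda^\circ)-\mathcal L_B(\lambda)\le-h^2+2(\lambda^\circ-\lambda)\big(\mathrm{Re}\langle\zeta,\theta\rangle_B+\|\zeta\|_B^2-\|D\|_B^2\big).$$

We have $|\lambda^\circ-\lambda|\,\|\theta\|_B\le h+\|\zeta\|_B$. Maximizing over $h$ gives

$$\mathcal L_B(\lambda^\circ)\le\min_\lambda\mathcal L_B(\lambda)+W_B,\qquad W_B=3\|\zeta\|_B|\langle\zeta,u\rangle_B|+2\big|\|\zeta\|_B^2-\|D\|_B^2\big| .$$

By Lemma 5.2, $\mathbb EW_B\le C\sqrt{\eta_n}/n\le C\delta_n/n$.

*Step 2: the vote.* Lemma 5.2, applied with sample size $n'$, gives

$$\mathbb E\big|\hat E_v(B)-\|\theta\|_B^2\big|\le C\|\theta\|_B\sqrt{\frac{\eta_n}{n'}}+C\frac{\sqrt{\eta_n}}{n'}=o(1)\Big(\|\theta\|_B^2+\frac{\delta_n}n\Big).$$

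Call $B$ *weak* if $\|\theta\|_B^2\le\delta_n/(2n)$, and *strong* if $\|\theta\|_B^2\ge2\delta_n/n$. A vote is *wrong* if it is for a weak band or against a strong one. By Markov's inequality, each vote is wrong with probability at most $e^{-2}/4$ when $n$ is large.

By (F3), the probability that at least $V/2$ votes are wrong is at most

$$2^V(e^{-2}/4)^{V/2}+2V\alpha_{n'}\le C\frac{\ln^2n}n .$$

Let $\Omega$ be the event that no weak band is kept and every strong band is kept. Then $\mathbb P(\Omega^c)\le Cn^{-1}\ln^4n$.

*Step 3: conclusion.* Take $n$ such that $\ln n\ge L$. The final projection then does not increase the loss, and it bounds the loss by $4\ln^2n$. So $\Omega^c$ contributes at most $Cn^{-1}\ln^6n\le Cb_n/n$ to the risk.

On $\Omega$, a discarded band is not strong, and its loss is $\|\theta\|_B^2$. A kept band is not weak, and its excess loss is at most $W_B$. Therefore

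$$\mathbb E\|\tilde s-s\|^2\le\mathbb E\min_\lambda\|\hat s_\lambda-s\|^2+C\sum_B|B|\Big(\|\theta\|_B^2\wedge\frac{\delta_n}n\Big)+C\frac{b_n}n .$$

For any $m$, the bands meeting $[1,m]$ have total length at most $2m+b_n+1$. The other bands contribute at most $\|s-s_m\|^2$ to the sum. This proves (5).

On $\mathcal P$, we have $\|s\|^2\le1+Q$ and $\|s-s_m\|^2\le Q(2\pi m)^{-2r}$. The last two terms in (5) are thus $o(n^{-2r/(2r+1)})$, uniformly on $\mathcal P$. Hence $\tilde s$ satisfies (16), and the upper bounds in (3) and (4) follow as before. The lower bounds hold for every estimator. ∎

### 5.6 Proof of Theorem 3.4

We use Lemma 5.2 with $a_k=\alpha_k+2^{-k}$, which satisfies **[S(1)]**. Let $\nu_n$ be the centered empirical measure, and put

$$p(m)=\|\hat s_m-s_m\|^2=\frac2n\sum_{j=1}^m|Z_j|^2,\qquad v_m=\frac{2\kappa m}n,\qquad R_m=\|s-s_m\|^2+v_m .$$

Define $p'(m)$ like $p(m)$, with $Z'$ in place of $Z$. We have $\min_mR_m\to0$. Since $s$ is not a trigonometric polynomial, we also have $n\min_mR_m\to\infty$.

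Fix $\epsilon\in(0,1)$. Let $u_0=0$, $u_{i+1}=\lfloor(1+\epsilon)u_i\rfloor+1$ and $G_i=(u_{i-1},u_i]$. The sizes $|G_i|$ grow geometrically, so $\sum_i\eta(|G_i|)<\infty$. By point 1 of Lemma 5.1, $\sigma_{G_i}^2\to\kappa$.

By (9) and Markov's inequality, there are constants $i_0$ and $T$, not depending on $n$, such that the following holds with probability at least $1-\epsilon$. First,

$$\sum_{j=1}^{u_{i_0}}(1+|Z_j|^2+|Z'_j|^2)\le T .$$

Second, for every $i>i_0$ with $u_{i-1}<n$,

$$\big|\|Z\|_{G_i}^2-\kappa\big|\le\epsilon,\qquad\big|\|Z'\|_{G_i}^2-\kappa\big|\le\epsilon,\qquad|\langle Z,\theta\rangle_{G_i}|^2\le\epsilon\|\theta\|_{G_i}^2 .$$

An interval $(m,m']$ consists of whole sets $G_i$ and of parts of at most two others, each of size at most $\epsilon m'+1$. On the above event, for all $m\le m'\le n$, summation and the Cauchy–Schwarz inequality give

$$|p(m)-v_m|+|p'(m)-v_m|\le C\frac{\epsilon m+T}n,\qquad|\nu_n(s_{m'}-s_m)|\le C\|s-s_m\|\sqrt{\frac{\epsilon m'+T}n},$$

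where $C$ depends only on $\kappa$. Since $\epsilon$ is arbitrary and $n\min_m R_m\to\infty$, we have, uniformly in $m,m'\le n$,

$$|p(m)-v_m|+|p'(m)-v_m|=o_{\mathbb P}(1)R_m,\qquad\nu_n(s_{m'}-s_m)=o_{\mathbb P}(1)(R_m+R_{m'}).\tag{21}$$

In particular, $\|\hat s_m-s\|^2=(1+o_{\mathbb P}(1))R_m$ uniformly in $m$.

Up to a constant, the criterion in (1) equals

$$\|s-s_m\|^2-p(m)-2\nu_n(s_m)+\mathrm{pen}(m).$$

Suppose that $\mathrm{pen}(m)=(1+c)v_m+o_{\mathbb P}(1)R_m$ uniformly in $m$. By (21), uniformly in $m$,

$$\|s-s_{\hat m}\|^2+cv_{\hat m}\le\|s-s_m\|^2+cv_m+o_{\mathbb P}(1)(R_{\hat m}+R_m).\tag{22}$$

The penalty $K(2m+1)/n$ corresponds to $c=K/\kappa-1$.

If $c<0$, take $m=n$ in (22). The $R_m$ are bounded, so $v_{\hat m}\ge2\kappa-o_{\mathbb P}(1)$. This proves point 1.

If $c>0$, (22) gives $R_{\hat m}\le(c\vee c^{-1}+o_{\mathbb P}(1))\min_mR_m$. This proves point 2.

For point 3, it remains to check that both penalties in (2) correspond to $c=1$. The second equals $2p'(m)$, so this follows from (21). For the first, we need $\hat\kappa\to\kappa$ in probability. For each fixed $k$, the frequency of the event $\{X_{i+k}=X_i\}$ converges to $\mathbb P(X_k=X_0)$, by the ergodic theorem. By Lemma 5.1, the lags $|k|>k_0$ contribute at most $8\sum_{k>k_0}\alpha_k$ to $\mathbb E\hat\kappa$. Letting $k_0\to\infty$ concludes the proof. ∎

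## 6 Appendix

We use the following standard facts. See Bradley [Bra07] for background.

**(F1)** (Ibragimov [Ibr62]) For bounded real functions $g$ and $h$,
$$|\mathrm{Cov}(g(U),h(W))|\le4\alpha(U,W)\|g\|_\infty\|h\|_\infty .$$
For complex functions, the inequality holds with 16 in place of 4.

**(F2)** The coefficient $\gamma(U,W)$ does not increase when $U$ and $W$ are transformed separately, possibly using independent external randomness on each side. It changes by at most $3\epsilon$ when the law of $(U,W)$ changes by $\epsilon$ in total variation. The coefficient $\gamma_k(X)$ can be computed as a supremum over continuous $[0,1]$-valued test functions of finitely many coordinates. It is therefore lower semicontinuous for weak convergence.

**(F3)** Let $E_1,\dots,E_V$ be events depending on successive time intervals separated by at least $k$. The joint law of their indicators is within $2V\alpha_k$, in total variation, of the product of its marginals. This follows by induction from
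$$\mathbb E\big|\mathbb P(E_v\,|\,\mathbf 1_{E_1},\dots,\mathbf 1_{E_{v-1}})-\mathbb P(E_v)\big|\le2\alpha_k .$$
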